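# WAIT, HEDGE, OR PAY: LEARNING FULLY ADAPTIVE LLM SERVING UNDER A HARD BUDGET

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

When a call to a large language model (LLM) is slow, a platform can call another service in parallel, buy a premium tier, or deliver a weaker answer that has already arrived. Committing to one call per request can lose a constant fraction of the attainable value. We study how to learn the best fully adaptive policy. There are $T$ requests and $K$ services with known prices, and each request may call up to $w$ distinct services at adaptively chosen times. Outcomes are stationary and independent across calls. Within a call, quality and integer-valued latency have an arbitrary unknown joint law, and quality is revealed when the response arrives. For a known discount kernel $g$ with envelope sum $\Psi_g$, our algorithm never exceeds its budget and has regret $\widetilde O(\sqrt{KT}+w\Psi_g)$ against the best non-anticipating policy that knows the laws. The bound does not depend on the budget, prices, support sizes, or latency tails. When requests expire within $T$ rounds, it is minimax optimal up to logarithms if $w$ is bounded or $w\Psi_g\le\sqrt{KT}$. The main step shows that accuracy on quality–latency rectangles suffices for optimistic planning over all concurrent plans. Planning may take time exponential in $w$. Without independence across services, linear regret is unavoidable.

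## 1 INTRODUCTION

Anonymous (2026) formulated latency-tiered LLM routing as a budgeted bandit problem in which delay both postpones feedback and discounts reward. Their algorithm meets a hard budget and has regret $\widetilde O(\sqrt{KT}+K\Psi_g)$. Its learner and its oracle both choose a single service when a request arrives. The time that a call has been pending is used for estimation, but it cannot change how the request is served.

Serving systems do act on this information, for example by hedging slow calls (Dean & Barroso, 2013), and the gain can be linear in $T$. Suppose a free tier answers correctly after one round with probability $1/2$ and otherwise never answers. A premium tier answers correctly at once for price one. The budget is $T/2$, and users tolerate two rounds of waiting. Any policy that places its calls on arrival earns at most $3T/4$. Trying the free tier and paying only when it is late earns $T-O(\sqrt T)$.

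Learning such policies raises three difficulties. First, a plan is a decision tree over the qualities and arrival times of overlapping calls, and their laws cannot be estimated in total variation at a useful rate. Second, the cost of a plan is random with unknown mean, which usually makes regret deteriorate as the budget shrinks. Third, new requests arrive while earlier plans are still running.

We show that none of these changes the $\sqrt{KT}$ learning rate, up to logarithms. Our contributions, for stationary and independent calls, are as follows.

(1) We prove a transfer theorem for concurrent plans. Any model that is accurate on quality–latency rectangles becomes optimistic once each call receives a small subsidy.

(2) We give an algorithm that meets every budget prefix and has regret $O(\sqrt{KT}\log^4T+w\Psi_g\log T)$ against the fully adaptive oracle with at most $w$ distinct calls per request. Since $w\le K$, this is never worse than the single-call bound above, up to logarithms.

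(3) We prove a lower bound $\Omega(\sqrt{KT}+\Psi_g/\log T)$ for requests that expire within $T$ rounds. We also show that dependence across services forces linear regret.

**Related Work** *Delayed and budgeted learning.* The discounted objective, envelope sum, and prefix guarantee come from Anonymous (2026). Bandits with knapsacks allow random costs, but their bounds depend on the budget and on the number of actions (Badanidiyuru et al., 2018). Here the actions would be decision trees. Our replay queues adapt the reduction of Joulani et al. (2013), and our price rule is a logarithmic-barrier form of dual pacing (Balseiro et al., 2023).

*Learning adaptive search.* Agarwal et al. (2024) study semi-bandit learning of monotone stochastic problems with scalar outcomes. Regret $\widetilde O(\sqrt{KT})$ is known for Pandora's box (Liu et al., 2025) and for strongly monotone problems (Hu & Ghuge, 2026). Under weak monotonicity, Zhuo & Nagarajan (2026) obtain $\widetilde O(\sqrt{KkT})$ for support size $k$. Without monotonicity, polynomial dependence on support size is necessary (Harada et al., 2026). Our outcomes are only partially ordered: if slower answers are better, no two need be comparable. We also have a shared hard budget and overlapping requests. From this literature we borrow coordinatewise replacement of distributions and the truncation of search costs (Guo et al., 2021). Our dyadic argument is in the spirit of Ajtai et al. (1984). Correcting a synthetic distribution by multiplicative weights follows Hardt & Rothblum (2010).

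*LLM cascades and timed search.* Belloni et al. (2026) learn contextual cascades in a Pandora's box model, and Qin et al. (2026) study pathwise budgets with retries. Amanatidis et al. (2024) give approximation algorithms for search with processing times and known distributions. Our benchmark may overlap calls and react to unknown, quality-dependent latencies.

## 2 Problem Formulation

Request $t\in\{1,\dots,T\}$, with $T\ge2$, arrives in round $t$ and has *age* $a$ in round $t+a$. Service $i\in[K]$ has a known price $c_i\ge0$. Two tiers of one LLM count as two services. Retries can be modeled by listing a service several times, which increases $K$ accordingly.

**Reward and delay model.** Calling service $i$ for request $t$ produces a quality $R_{t,i}\in[0,1]$ and a delay $D_{t,i}\in\mathbb N_0\cup\{\infty\}$.

**Assumption 1 (Stationary, independent calls).** The pairs $(R_{t,i},D_{t,i})$ are independent over $t$ and $i$, with unknown laws $P_i$. The two coordinates of a pair may be arbitrarily dependent.

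**Decision and feedback timeline.** In each round, the platform places calls for any open requests and pays for them immediately. A request may call each service once and make at most $w\in[K]$ calls in total. A call placed in round $s$ returns at the end of round $s+D$ and reveals its quality, even if its request has closed.

After the arrivals of a round, the platform may close a request by delivering one of its returned responses. Delivering quality $R$ at age $a$ earns $g(a)R$. A request may also be abandoned at any moment, earning zero.

The kernel $g:\mathbb N_0\to[0,1]$ is known and nonincreasing, with $g(0)=1$. Requests expire within $T$ rounds, so $g(T)=0$. Service continues after round $T$ until all requests are closed. The envelope sum is
$$\Psi_g=\sum_{a=1}^Tg(a).$$
For exponential discounting at rate $\gamma$, we have $\Psi_g\le1/\gamma$.

**Objective and benchmark.** Let $B\ge0$ and $b=B/T$. A policy is *feasible* if it always spends at most $B$. It is *prefix-feasible* if its spending through every round $t$ is always at most $b\min\{t,T\}$.

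Let $\mathrm{OPT}$ be the supremum of expected total value over all feasible non-anticipating policies that know $(P_i)$. The regret $R_B(T)$ is $\mathrm{OPT}$ minus the learner's expected total value. If $B=0$, we delete the paid services and set $b=1$, which changes nothing. Hence we assume $b>0$.

## 3 Structural Properties of Adaptive Plans

Let $m=\lceil\log_2T\rceil$. If $T<256m^6K$, serving nothing has regret at most $T\le16m^3\sqrt{KT}$. For the upper bound we therefore assume $T\ge256m^6K$. Let $\varepsilon$ be the largest integer power of two not exceeding $m^2\sqrt{K/T}$. Then
$$m\ge8,\qquad 2^{-m}\le\varepsilon\le\frac1{16m}.$$

**Outcomes and channels.** Round qualities down to $\{0,2^{-m},\dots,1-2^{-m}\}$ and replace $D$ by $\min\{D,T\}$. The resulting outcome space $\mathcal X$ has at most $T^3$ points. A *rectangle* is a product of a quality interval and a delay interval. Two laws on $\mathcal X$ are *$\delta$-close* if
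$$\big|\sqrt{P(A)}-\sqrt{Q(A)}\big|\le\delta\quad\text{for every rectangle }A.$$
The *$a$-truncation* of $(r,d)$ is $(r,d)$ if $d\le a$, and $(0,a+1)$ otherwise. Write $Q^{[a]}$ for its law under $Q$.

Partition the ages into $\{0\}$ and $[2^{l-1},2^l)$ for $1\le l\le m$. A *channel* consists of a service and the age class in which it is called. There are $J=K(m+1)\le T$ channels. For a channel $j$, let $P_j$ be the rounded law of its service.

**Plans.** A *plan* is a deterministic rule that serves one request using only its age and its own rounded responses, and closes it by age $T-1$. Write $S$ for the set of channels called, $C$ for the cost, and $Y$ for the rounded value delivered. The symbol $\mathbb E^\pi_Q$ denotes expectation when $\pi$ is run on independent outcomes $X_j\sim Q_j$.

Fix a multiplier $\lambda>0$, deadlines $a_j\in\{0,\dots,T-1\}$, and subsidies $\beta_j\in[0,1]$. Put $\beta(S)=\sum_{j\in S}\beta_j$. A plan is *admissible* if, on every run,

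1. the request closes by age $a_j$ for every $j\in S$;
2. $\lambda C\le2m$;
3. the request is abandoned immediately after any call that makes $\beta(S)\ge1$.

Let $\Pi$ be the finite set of admissible plans. On this set, $\beta(S)\le2$, and the planning objective satisfies
$$F:=Y-\lambda C+3\beta(S)\in[-2m,2m].\tag{1}$$
Channel $j$ is *live* if $\beta_j<1$ and its age class contains an age at most $a_j$. An admissible run depends only on the $a_j$-truncated outcomes of live channels.

The first result shows that admissibility loses little.

**Lemma 1 (Admissible comparator).** *Under Assumption 1, let a feasible policy have expected value $\mathrm{Val}$ and place $\bar wT$ calls in expectation. There are $p_j\ge0$ with $\sum_jp_j\le\bar w$ such that, for every choice of $\lambda$, $(a_j)$, and $(\beta_j)$,*
$$\max_{\pi\in\Pi}\mathbb E_P^\pi[Y-\lambda C+\beta(S)]\ge\frac{\mathrm{Val}}T-\lambda b-\sum_jp_jg(a_j+1)-\frac2T.$$

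The second transfers this value to any model that is accurate on rectangles.

**Theorem 1 (Rectangle Transfer).** *Suppose that, for every live channel $j$, the laws $P_j^{[a_j]}$ and $Q_j^{[a_j]}$ are $\delta_j$-close, where $1/T\le\delta_j^2\le1$ and $\beta_j\ge10m^3\delta_j^2/\varepsilon$. Then*
$$\max_{\pi\in\Pi}\mathbb E_P^\pi[Y-\lambda C+\beta(S)]\le\max_{\pi\in\Pi}\mathbb E_Q^\pi F+3m^2\varepsilon.$$

The proofs are in Appendix A. A plan can pretend that a response came later and had a different quality. Its best continuation value is therefore monotone in latency and convex in quality. We decompose such functions into rectangles and charge part of the error to their slope in quality. Because only one response is delivered, all channels together pay this charge only once.

## 4 Algorithm Design

Theorem 1 compares optimal values. It does not say that a plan optimized for $Q$ performs well under $P$. Replay-Calibrated Planning (`RCP`) tests each plan on stored outcomes and uses the result to correct $Q$.

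Block $k\in\{1,\dots,N\}$, where $N=\lfloor T/16\rfloor-1$, consists of requests $16k+1,\dots,16k+16$. The remaining requests are abandoned. Each block's plan serves sixteen real requests and is replayed once, so data is produced faster than it is consumed. Let $\xi_{j,1},\xi_{j,2},\dots$ be the outcomes of real calls on channel $j$, in the order placed. The counter $u_j$ records how many entries the replays have consumed.

### 4.1 Replay calibration

Run the plan $\pi$ with $X_j=\xi_{j,u_j+1}$, and let $j_1,\dots,j_n$ be the channels it calls, in order. Define $Z_s(x)$ as the expectation of $1-\varepsilon F$ when:

- $X_{j_1},\dots,X_{j_{s-1}}$ are fixed at their replay values;
- $X_{j_s}=x$;
- all other outcomes are drawn from $Q$.

Put $z_0=\mathbb E_Q^\pi[1-\varepsilon F]$ and $z_s=Z_s(X_{j_s})$. After computing these quantities, update
$$Q_{j_s}(x)\leftarrow Q_{j_s}(x)\frac{Z_s(x)}{z_{s-1}},\qquad s=1,\dots,n.\tag{2}$$
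The result is a probability law, since $Z_s>0$ and $\sum_xQ_{j_s}(x)Z_s(x)=z_{s-1}$. Only truncated outcomes of live channels are needed.

### 4.2 Prices and deadlines

The multiplier is set by a virtual balance that is debited with replay costs, which are available at once. Half of its running maximum is held back to cover differences between replayed and real spending. A channel's deadline is reset whenever its counter doubles, which gives new data time to arrive.

**Algorithm 1** Replay-Calibrated Planning (`RCP`)

Initialize each $Q_j$ as uniform on $\mathcal X$. Set $u_j=a_j=0$, $H=M=b$, and $\theta=4m^{3/2}\sqrt T$. At the start of each block $k$:

1. Set $\lambda=\theta/(H-M/2)$ and $\beta_j=\min\{1,480m^4/(\varepsilon u_j)\}$, with $\beta_j=1$ if $u_j=0$.
2. Check that, for each live $j$, the $a_j$-truncations of $\xi_{j,1},\dots,\xi_{j,u_j+1}$ are known. Otherwise *halt*: finish the running plans and serve no new requests.
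3. For each live $j$, let $\widehat P_j$ be the empirical law of the first $u_j$ truncations, and set
$$\mathcal C_j=\{Q':(Q')^{[a_j]}\text{ is }\sqrt{12m/u_j}\text{-close to }\widehat P_j\}.$$
Replace $Q_j$ by $\arg\min_{Q'\in\mathcal C_j}\mathrm{KL}(Q'\|Q_j)$ if this minimum is finite.
4. Choose $\pi_k\in\arg\max_{\pi\in\Pi}\mathbb E_Q^\pi F$, with fixed tie breaking, and use it for the requests of the block.
5. Replay $\pi_k$ and apply (2). Let $S_k$ and $C_k$ be the replay's channels and cost.
6. Increment $u_j$ for $j\in S_k$. For every $j$, reset $a_j$ to zero if $u_j$ has just been raised to a power of two, and otherwise increment $a_j$.
7. Set $H\leftarrow H+b-C_k$ and then $M\leftarrow\max\{M,H\}$.

*Guard:* if a real call would violate prefix feasibility, refuse it and stop all service.

Step 3 is a convex program of polynomial size. Steps 4 and 5 can be performed by backward induction over $(KT)^{O(w)}$ histories.

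## 5 Theoretical Analysis

**Hard-budget regret.** The main guarantee holds uniformly over budgets and prices.

**Theorem 2 (Regret against the Fully Adaptive Oracle).** *In the model of Section 2 and under Assumption 1, `RCP` is prefix-feasible and satisfies*
$$R_B(T)=O\big(\sqrt{KT}\log^4T+w\Psi_g\log T\big),$$
*with a universal constant. Against any particular feasible policy, $w$ can be replaced by that policy's expected number of calls per request.*

The proof is in Appendix B. Expiry is not essential for the displayed bound. If $g(T)>0$, setting $g$ to zero from age $T$ onward reduces $\mathrm{OPT}$ by at most $Tg(T)\le\Psi_g$.

**Lower bounds.** The revelation argument of Anonymous (2026) needs modification here, because our learner may hedge or postpone calls until it has learned more.

**Theorem 3 (Lower Bound).** *In the model of Section 2, let $2\le K\le T$, let all prices be one, and let $B=T$. For every $w$, $g$, and feasible learner, the supremum of regret over laws satisfying Assumption 1 is at least*
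$$\max\left\{\frac{\sqrt{KT}}{20},\ \frac{\Psi_g}{18(1+\log T)}\right\}.$$

For $2\le K\le T$, the minimax regret over laws, prices, and budgets is therefore $\widetilde\Theta(\sqrt{KT}+\Psi_g)$ when $w$ is bounded. It is $\widetilde\Theta(\sqrt{KT})$ for any $w$ with $w\Psi_g\le\sqrt{KT}$.

**Proposition 1 (Independence is needed).** *Suppose the outcomes of different services on the same request may be dependent, while requests remain i.i.d. For $K=w=3$, prices $(0,1,1)$, $B=T$, and $g(1)=1$, every feasible learner has regret at least $T/3-1$ on some zero-delay instance.*

Both proofs are in Appendix C.

## 6 Conclusion

With stationary independent calls, a platform can learn when to wait, hedge, and pay at the statistical rate of choosing one service, up to logarithms and under any hard budget. Delay contributes an additive term. It remains open whether the factor $w$ in that term is necessary, and whether repeated calls to one service can be handled without increasing $K$. Our results do not cover cancellation that suppresses feedback, or efficient planning for large $w$.

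## A Analysis for Adaptive Plans

We write $Qf$ for the expectation of $f$ under $Q$.

### A.1 Proof of Lemma 1

Represent each exact outcome as a function of its rounded version and an independent uniform variable. Choose a request $t$ uniformly at random. Condition on $t$, the policy's random seed, these uniform variables, and the outcomes of all other requests. The treatment of request $t$ is then determined by its age and its own rounded responses, so it is a plan.

This gives a random plan, independent of the outcomes on which it runs, with
$$\mathbb EY\ge\mathrm{Val}/T-1/T,\qquad \mathbb EC\le b,\qquad \mathbb E|S|\le\bar w.$$
Set $p_j=\Pr(j\in S)$. We now enforce the three admissibility conditions in turn. Each modification only abandons earlier, so it preserves the conditions already enforced.

*Deadlines.* Abandon just before condition 1 would be violated. Cost does not increase. An affected run originally closed after age $a_j$ for some $j\in S$, so its value was at most $g(a_j+1)$. The expected loss is at most $\sum_jp_jg(a_j+1)$.

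*Cost.* For the resulting plan, let $s_l=\Pr(\lambda C>2l)$. Consider abandoning just before the call that would take $\lambda C$ above $2l$. On an affected run, the new value of $Y-\lambda C$ is at least $-2l$, while the old value was at most $1-\lambda C$. The expected loss is thus at most
$$\mathbb E\big[(1+2l-\lambda C)\mathbf 1\{\lambda C>2l\}\big]\le s_l-2s_{l+1}.$$
If this is nonpositive for some $0\le l<m$, use that $l$. Otherwise $s_m\le2^{-m}\le1/T$, and we use $l=m$.

*Subsidies.* Abandon as soon as $\beta(S)\ge1$. Since $Y\le1$, the new value of $Y-\lambda C+\beta(S)$ is pathwise at least the old value of $Y-\lambda C$.

The maximum over $\Pi$ is at least the expected payoff of this random admissible plan. ∎

### A.2 From rectangles to convex–monotone functions

**Lemma 2 (One-channel transfer).** *Let $P$ and $Q$ be $\delta$-close, with $1/T\le\delta^2\le1$. Let $f:[0,\infty)\times\{0,\dots,T\}\to\mathbb R$ be nonincreasing in $d$, and convex, nondecreasing, and 1-Lipschitz in $r$. Suppose its values for $r\le2$ lie in an interval of length $4m$. Then there is a law $\widetilde Q$ on $\mathcal X$ with*
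$$\mathrm{KL}(\widetilde Q\|Q)\le10m^3\delta^2,\qquad Pf\le\widetilde Qf(\cdot+5\varepsilon,\cdot)+10m^3\delta^2/\varepsilon.$$

*Proof.* For every rectangle $A$ and every $\alpha>0$, closeness gives
$$|P(A)-Q(A)|\le2\delta\sqrt{Q(A)}+\delta^2\le\alpha Q(A)+(1+1/\alpha)\delta^2.\tag{3}$$
Write $\varepsilon=2^{-n}$, so that $n\le m$. Let $\phi(r,d)=f(r+\varepsilon,d)$, and let $v(r,d)\in[0,1]$ be its right derivative in $r$. For $(r,d)\in\mathcal X$, let $r_l$ be $r$ rounded down to a multiple of $2^{-l}$. In particular, $r_0=0$. Define
$$\bar\phi(r,d)=\phi(r_n,d),\qquad\phi_0(r,d)=\phi(0,d),\qquad\Delta_l(r,d)=\phi(r_l,d)-\phi(r_{l-1},d).$$
Then $\bar\phi=\phi_0+\sum_{l=1}^n\Delta_l$. Monotonicity and convexity in $r$ give
$$f\le\bar\phi,\qquad0\le\Delta_l\le2^{-l}v,\qquad\bar\phi+4\varepsilon v\le f(\cdot+5\varepsilon,\cdot).\tag{4}$$

*Quality increments.* Fix $l$ and one of the $2^l$ dyadic intervals $I\subset[0,1)$ of length $2^{-l}$. Both $r_l$ and $r_{l-1}$ are constant on $I$. Since $\phi$ is monotone in $d$, the set
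$$A_{I,y}=\{(r,d):r\in I,\ \phi(r_{l-1},d)\le y<\phi(r_l,d)\}$$
is a rectangle. Moreover, $\Delta_l=\sum_I\int\mathbf 1_{A_{I,y}}\,dy$, with $y$ ranging over an interval of length $4m$. Applying (3) with $\alpha=2^l\varepsilon/m\le1$ yields
$$(P-Q)\Delta_l\le\alpha Q\Delta_l+2^l\cdot4m\cdot\frac{2\delta^2}\alpha\le\frac\varepsilon mQv+\frac{8m^2\delta^2}\varepsilon.\tag{5}$$

*The latency term.* Put $\mu=Q\bar\phi$, $\sigma^2=\mathrm{Var}_Q(\bar\phi)$, and $\rho^2=4m\delta^2$. Let $s=\min\{\varepsilon,\rho/\sigma\}$, with $s=\varepsilon$ if $\sigma=0$. We have
$$\phi_0-\mu=\int_0^{4m}\big(\mathbf 1\{\phi_0>\mu+y\}-\mathbf 1\{\phi_0<\mu-y\}\big)\,dy,$$
and both sets in the integrand are rectangles. Bound each discrepancy by one for $y<\delta^2$. For larger $y$, use (3) with $\alpha=sy$. Since $\log(4m/\delta^2)\le2m$, we obtain
$$(P-Q)\phi_0\le\frac s2Q(\phi_0-\mu)^2+(2+8m)\delta^2+\frac{\rho^2}s.$$
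By (4), $0\le\bar\phi-\phi_0\le v\le1$, so $Q(\phi_0-\mu)^2\le2\sigma^2+2Qv$. The definition of $s$ gives $\rho^2/s\le s\sigma^2+\rho^2/\varepsilon$. Adding (5) over $l\le n$ now shows that
$$Pf\le P\bar\phi\le\mu+2s\sigma^2+2\varepsilon Qv+(8m^3+12m+2)\frac{\delta^2}\varepsilon.\tag{6}$$

*Tilting.* Define $\widetilde Q(x)=Q(x)\big(1+2s(\bar\phi(x)-\mu)\big)$. Since $8m\varepsilon\le1/2$, this is a probability law with $\widetilde Q\ge Q/2$. By (4),
$$\widetilde Qf(\cdot+5\varepsilon,\cdot)\ge\widetilde Q\bar\phi+4\varepsilon\widetilde Qv\ge\mu+2s\sigma^2+2\varepsilon Qv.$$
Together with (6), this proves the second claim. Finally,
$$\mathrm{KL}(\widetilde Q\|Q)\le\chi^2(\widetilde Q\|Q)=4s^2\sigma^2\le16m\delta^2\le10m^3\delta^2.\qquad∎$$

### A.3 Proof of Theorem 1

Replace $P_j$ and $Q_j$ by their $a_j$-truncations. This changes no admissible run. For channels that are not live, we may also assume $P_j=Q_j$, and we set $\widetilde Q_j=Q_j$.

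We process the live channels one at a time. Let $U$ be the set already processed. In *problem $U$*, channels in $U$ have laws $\widetilde Q_j$ and all others have laws $P_j$. The payoff is
$$G_U=\sum_j\omega_j\big(R_j+5\varepsilon\mathbf 1\{j\in U\}\big)-\lambda C+\beta(S)+\beta(S\cap U).$$
Here $\omega_j$ is the discount at delivery if response $j$ is delivered, and zero otherwise. Thus $\sum_j\omega_j\le1$.

We claim that, for a live $j\notin U$, some $\widetilde Q_j$ with $\mathrm{KL}(\widetilde Q_j\|Q_j)\le\varepsilon\beta_j$ makes the optimal value of problem $U\cup\{j\}$ at least that of problem $U$.

Let $\pi\in\Pi$ be optimal for problem $U$. The event $E=\{j\in S\}$ does not depend on $X_j$, and outside $E$ neither does the run. If $\Pr(E)=0$, take $\widetilde Q_j=Q_j$.

Otherwise, run $\pi$ with $X_j=x$, but credit quality $r$ if it delivers response $j$. Let $h(x,r)$ be the expected payoff conditional on $E$. This function is affine in $r$, with slope in $[0,1]$. Define
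$$f(r,d)=\max\{h(x,r):x=(r',d')\in\mathcal X,\ d'\ge d\}.$$
The function $f$ satisfies the hypotheses of Lemma 2, since its values for $r\le2$ lie in $[-2m,6]$. Taking $x=(r,d)$ shows that $\mathbb E[G_U\mid E]\le P_jf$. Let $\widetilde Q_j$ be the law given by Lemma 2, which meets the required divergence bound.

Construct a new plan that simulates $\pi$. When response $j$ arrives with outcome $(r,d)$, choose a maximizer $x=(r',d')$ in the definition of $f(r+5\varepsilon,d)$. Report this response to $\pi$ at delay $d'$ with quality $r'$, and report it as pending until then.

Because $d'\ge d$, the new plan is non-anticipating, and the real response is available whenever $\pi$ delivers it. Its actions are those of $\pi$ under $X_j=x$. This remains true if the request closes before the real response arrives. The new plan is therefore admissible. Conditional on $E$, its payoff in problem $U\cup\{j\}$ is
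$$\widetilde Q_jf(\cdot+5\varepsilon,\cdot)+\beta_j\ge P_jf.$$
Outside $E$ the payoff is unchanged, which proves the claim.

Let $V$ be the left side of Theorem 1. After all live channels are processed, some $\pi\in\Pi$ satisfies
$$V\le\mathbb E_{\widetilde Q}^\pi[F-\beta(S)]+5\varepsilon.\tag{7}$$
The record $(S,(X_j)_{j\in S})$ determines $F$. Its likelihood ratio under $\widetilde Q$ and $Q$ is $\prod_{j\in S}\widetilde Q_j(X_j)/Q_j(X_j)$. Since $\{j\in S\}$ is independent of $X_j$, the divergence between the two record laws is
$$\sum_j\Pr\nolimits_{\widetilde Q}(j\in S)\,\mathrm{KL}(\widetilde Q_j\|Q_j)\le\varepsilon\,\mathbb E_{\widetilde Q}^\pi\beta(S).$$
Apply the entropy inequality $\nu'h\le\mathrm{KL}(\nu'\|\nu)+\log\nu e^h$ with $h=\varepsilon F$. By Hoeffding's lemma and (1),
$$\varepsilon\mathbb E_{\widetilde Q}^\pi F\le\varepsilon\mathbb E_{\widetilde Q}^\pi\beta(S)+\varepsilon\mathbb E_Q^\pi F+2m^2\varepsilon^2.$$
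Substituting into (7) and using $5\le m^2$ completes the proof. ∎

## B Regret Analysis

### B.1 The replay process and the real process

We analyze the algorithm without its guard and later show that the guard is unlikely to act. Every call has a fresh outcome. We may therefore generate independent i.i.d. streams $(\xi_{j,n})_{n\ge1}$ in advance and assign entry $n$ to the $n$th call on channel $j$.

The *replay process* performs all computations of Algorithm 1 on these streams for $N$ blocks, omitting step 2. It agrees with the algorithm until a halt. Let $\mathcal F_k$ be generated by the full values of the entries consumed before block $k$. The plan and parameters of block $k$ are $\mathcal F_k$-measurable. Given $\mathcal F_k$, the next unread entries are independent with laws $P_j$. A subscript $k$ denotes a quantity used in block $k$, and $Q^k$ denotes the model used in step 4.

For statements about real requests, we use the request-indexed outcomes of Assumption 1, which give the same law of the trajectory. Whether a request is served, and with which plan and parameters, is determined by the outcomes of earlier requests. Conditional on all those outcomes, its run has law $\mathbb P_P^{\pi_k}$. Martingale inequalities thus apply in request order, even though runs overlap in time.

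### B.2 Confidence and calibration

Let $\mathcal G_k\in\mathcal F_k$ be the event that $P_j\in\mathcal C_j$ in every execution of step 3 through block $k$.

**Lemma 3 (Calibration).** *We have $\Pr(\mathcal G_N)\ge1-1/T$ and*
$$\mathbb E\sum_{k=1}^N\mathbf 1_{\mathcal G_k}\big(\mathbb E_{Q^k}^{\pi_k}F_k-\mathbb E_P^{\pi_k}F_k\big)\le\frac{3mJ}\varepsilon+4m^2\varepsilon N.$$

*Proof.* Binary divergence satisfies $\mathrm{kl}(q,p)\ge(\sqrt q-\sqrt p)^2$. For the mean $\hat p$ of $u$ Bernoulli$(p)$ variables, Chernoff's bound therefore gives
$$\Pr\big(|\sqrt{\hat p}-\sqrt p|>\sqrt{12m/u}\big)\le2e^{-12m}.$$
There are at most $JT^2|\mathcal X|^2\le T^9$ choices of channel, prefix length, truncation, and rectangle. A union bound proves the first claim.

Let $\mathcal K_k=\sum_j\mathrm{KL}(P_j\|Q_j)$ before step 3 of block $k$. Then $\mathcal K_1\le J\log|\mathcal X|\le3mJ$.

We use the projection inequality of Csiszár (1975): if $Q^+$ minimizes $\mathrm{KL}(\cdot\|Q)$ over a closed convex set containing $P$, then $\mathrm{KL}(P\|Q^+)\le\mathrm{KL}(P\|Q)$. Each $\mathcal C_j$ is a polytope. Hence, on $\mathcal G_k$, step 3 does not increase the potential. The potential stays finite because (2) preserves supports.

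Update (2) decreases the potential by $\sum_{s=1}^nP_{j_s}\log(Z_s/z_{s-1})$. Given $\mathcal F_k$ and the first $s-1$ replay outcomes, the existence and identity of $j_s$ are determined, and $X_{j_s}\sim P_{j_s}$. The expected decrease given $\mathcal F_k$ is consequently
$$\mathbb E\Big[\sum_{s=1}^n\log\frac{z_s}{z_{s-1}}\,\Big|\,\mathcal F_k\Big]=\mathbb E_P^{\pi_k}\log(1-\varepsilon F_k)-\log\big(1-\varepsilon\mathbb E_{Q^k}^{\pi_k}F_k\big),$$
because $z_n$ is the realized value of $1-\varepsilon F_k$. For $|y|\le1/2$ we have $-y-y^2\le\log(1-y)\le-y$. The expected decrease is therefore at least
$$\varepsilon\big(\mathbb E_{Q^k}^{\pi_k}F_k-\mathbb E_P^{\pi_k}F_k\big)-4m^2\varepsilon^2.$$
Multiply by $\mathbf 1_{\mathcal G_k}$ and sum. The events decrease in $k$ and the potential is nonnegative, so the total decrease is at most $\mathcal K_1$. ∎

### B.3 The cost of pacing

**Lemma 4 (Budget-uniform pacing).** *Let $W_k=H_k-M_k/2$. On every path, $0<W_k\le M_k/2$ and $C_k\le W_k/2$. Moreover, for every $n\le N$,*
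$$\sum_{k=1}^n\lambda_k(b-C_k)\le\theta(2+2\log T)+\frac{4m^2T}\theta.$$

*Proof.* We have $W_1=b/2$. If $W_k>0$, admissibility gives $C_k/W_k\le2m/\theta\le1/2$. Put $W_k'=W_k-C_k>0$. Then
$$W_{k+1}=W_k'+b-(M_{k+1}-M_k)/2.$$
If the maximum increases, then $W_{k+1}=M_{k+1}/2$. Otherwise $W_{k+1}=W_k'+b$. This proves positivity, and $W_k\le M_k/2$ follows from $H_k\le M_k$.

Using $\log x\ge1-1/x$ twice gives
$$\log\frac{W_{k+1}}{W_k'}\ge\frac b{W_{k+1}}-\frac{M_{k+1}-M_k}{M_{k+1}}\ge\frac b{W_{k+1}}-\log\frac{M_{k+1}}{M_k}.$$
Also, $\log(W_k'/W_k)\ge-C_k/W_k-4m^2/\theta^2$. Sum these inequalities over $k\le n$. Both $W_{n+1}/W_1$ and $M_{n+1}/M_1$ are at most $T$, and $b/W_1=2$. Hence
$$\sum_{k=1}^n\frac{b-C_k}{W_k}\le2+2\log T+\frac{4m^2T}{\theta^2}.$$
Multiplying by $\theta$ proves the claim. ∎

### B.4 Data and money arrive in time

**Lemma 5 (Successful execution).** *With probability at least $1-1/T$, the unguarded algorithm never halts and never violates prefix feasibility.*

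*Proof.* Put $\ell=12m$.

*Data.* Let $\mu_{j,k}=\sum_{s\le k}\mathbb P_P^{\pi_s}(j\in S)$. An indicator $I$ with conditional mean $p$ satisfies $\mathbb Ee^{I-2p}\le1$ and $\mathbb Ee^{p/2-I}\le1$. Apply Ville's maximal inequality to the resulting supermartingales. Except with probability $2Je^{-\ell}$, the following hold for every channel $j$ and served block $k$:

- the first $k$ replays call $j$ at most $2\mu_{j,k}+\ell$ times;
- the real requests of the first $k$ blocks eventually call $j$ at least $8\mu_{j,k}-\ell$ times.

Suppose all blocks before $k$ were served and $j$ is live in block $k$. Let $u'$ be the power of two with $u'\le u_j<2u'$, and let $k'<k$ be the block in which the counter reached $u'$. Then $a_j=k-k'-1$. Since $\beta_j<1$, we have $u'\ge3\ell$. The real requests through block $k'$ therefore make at least
$$4u'-5\ell\ge2u'\ge u_j+1$$
calls on $j$.

Let $t'$ be the last round of block $k'$. As $j$ is live, every age in its class is at most $2a_j$. Thus the first $u_j+1$ calls on $j$ are placed by round $t'+2a_j$. Their truncations are known by the end of round $t'+3a_j$. Block $k$ starts in round $t'+16a_j+1$, so step 2 succeeds. By induction, the algorithm never halts.

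*Money.* Fix $l\in\{0,\dots,m\}$. The condition $M_s\le2^lb$ is determined before block $s$. Under this condition, every run of $\pi_s$ costs at most
$$2mW_s/\theta\le\kappa_l:=m2^lb/\theta.$$
Apply the maximal Azuma–Hoeffding inequality to the costs in such blocks, separately for replays and real requests. Except with probability $2(m+1)e^{-\ell}$, two bounds hold for every $l$ and every prefix. Replay costs fall below the sum of their conditional means by at most $\kappa_l\sqrt{N\ell/2}$. Real costs exceed the sum of theirs by at most $\kappa_l\sqrt{16N\ell/2}$.

For a served block $k$, choose $l$ with $M_k\le2^lb\le2M_k$. The total real cost of the first $k$ blocks is then at most
$$16\sum_{s\le k}C_s+20\kappa_l\sqrt{N\ell/2}\le16\sum_{s\le k}C_s+\frac{10m\sqrt{6mT}}\theta M_k\le16\sum_{s\le k}C_s+8M_k.$$
By Lemma 4, $kb-\sum_{s\le k}C_s=H_k-C_k\ge M_k/2$. The real cost is therefore at most $16kb$. This allowance has accrued before block $k$ begins, so no prefix is violated.

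The total failure probability is at most $2(J+m+1)e^{-\ell}\le1/T$. ∎

### B.5 Proof of Theorem 2

The guard ensures prefix feasibility on every path. Fix a feasible comparator, and take $\mathrm{Val}$, $\bar w$, and $(p_j)$ from Lemma 1. Put $y^*=\mathrm{Val}/T\le1$ and $y_k=\mathbb E_P^{\pi_k}Y$.

On $\mathcal G_k$, both $P_j$ and $Q_j^k$ belong to $\mathcal C_j$ for every live $j$. Their truncations are $\delta_j$-close with $\delta_j^2=48m/u_j\in[1/T,1]$, and $\beta_j=10m^3\delta_j^2/\varepsilon$. Lemma 1, Theorem 1, and the choice of $\pi_k$ give
$$\begin{aligned}y^*-y_k\le{}&\mathbb E\big[\lambda_k(b-C_k)+3\beta_k(S_k)\mid\mathcal F_k\big]+\big(\mathbb E_{Q^k}^{\pi_k}F_k-\mathbb E_P^{\pi_k}F_k\big)\\&+\sum_jp_jg(a_{j,k}+1)+3m^2\varepsilon+\frac2T.\end{aligned}\tag{8}$$
Multiply by $\mathbf 1_{\mathcal G_k}$, sum over $k$, and take expectations. The blocks on which $\mathcal G_k$ holds form a prefix, so Lemma 4 bounds the price terms. Lemma 3 bounds the calibration terms.

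Every replayed call increments its channel's counter. Hence
$$\sum_k\beta_k(S_k)\le J\Big(1+\frac{480m^4}\varepsilon(1+\log T)\Big)=O(Km^6/\varepsilon).$$
Each deadline is reset at most $m$ times and otherwise increases by one per block. Hence
$$\sum_k\sum_jp_jg(a_{j,k}+1)\le(m+1)\bar w\Psi_g.$$
Blocks on which $\mathcal G_k$ fails contribute at most $N/T\le1$ in expectation. Altogether,
$$\mathbb E\sum_{k=1}^N(y^*-y_k)=O\Big(m^{5/2}\sqrt T+\frac{Km^6}\varepsilon+m^2\varepsilon T+m\bar w\Psi_g\Big)=O\big(m^4\sqrt{KT}+m\bar w\Psi_g\big).$$

Without the guard, each served request in block $k$ has conditional expected value at least $y_k$, because qualities were rounded down. By Lemma 5, halting and the guard each reduce expected total value by at most one. The learner thus earns at least $16\,\mathbb E\sum_ky_k-2$. Since $T\le16N+32$, its shortfall from $\mathrm{Val}$ is at most
$$16\,\mathbb E\sum_k(y^*-y_k)+34.$$
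This proves the comparator-dependent bound. Taking the supremum and using $\bar w\le w$ proves the theorem. ∎

## C Lower Bound Analysis

### C.1 Proof of Theorem 3

Let $\mathcal R$ be the learner's worst-case regret. Feasibility limits it to $T$ calls.

*Statistical term.* We use the following bound from the proof of Theorem 5.1 of Auer et al. (2002). For $2\le K\le T$ and every $T$-pull bandit algorithm, some Bernoulli instance has $T\mu^*-\mathbb E[\text{total reward}]\ge\sqrt{KT}/20$, where $\mu^*$ is the largest mean.

Give all services delay zero. The learner's calls, listed in order and padded to length $T$, define a bandit algorithm. The value delivered is at most the sum of the qualities drawn. The oracle earns at least $T\mu^*$, so $\mathcal R\ge\sqrt{KT}/20$.

*Delay term.* Fix $1\le h\le T$, and put $h'=\lceil3h/2\rceil$ and $\Delta=g(h)-g(h')$. Give every service delay $h$. One of the first two services, chosen uniformly, has quality one, and all others have quality zero. The oracle earns $Tg(h)$, and no request can earn more than $g(h)$.

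Let $n$ be the expected number of calls in the first $h$ rounds. No response has arrived when these calls are placed, so in expectation at least $n/2$ of them have quality zero. The budget then implies
$$\mathcal R\ge g(h)n/2\ge\Delta n/2.$$
Among the first $\lfloor h/2\rfloor+1$ requests, in expectation at least $h/2-n$ receive no call in those rounds. Such a request cannot be answered before age $h'$, so
$$\mathcal R\ge\Delta(h/2-n).$$
The two bounds together give $g(h)-g(h')\le6\mathcal R/h$.

Iterate $h\mapsto h'$ until the argument reaches or exceeds $T$, where $g$ vanishes. Summing gives
$$g(h)\le\frac{6\mathcal R}h\sum_{l\ge0}(2/3)^l=\frac{18\mathcal R}h.$$
Summing over $h\le T$ yields $\Psi_g\le18\mathcal R(1+\log T)$. ∎

### C.2 Proof of Proposition 1

Let $n=2T^3$, and draw a table $\sigma:[n]\to\{2,3\}$ uniformly at random. Each request has an independent uniform type $U\in[n]$. The free service returns quality $U/n^2$, and paid service $i\in\{2,3\}$ returns $\mathbf 1\{\sigma(U)=i\}$. An oracle that knows $\sigma$ reads the type at age zero and calls the correct service at age one. It earns $T$.

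Except with probability $T^2/n$, all types are distinct. Up to this probability, the learner's experiment can be coupled with one in which the correct services are fair coins, independent of each other and of the types.

In that experiment, fix a request. Let $q$ be the probability that it makes a paid call. Let $q'$ be the probability that its first paid call is wrong and a second is made. The first paid call is correct with conditional probability $1/2$, so $q'\le q/2$. The request obtains a correct response with probability
$$q/2+q'\le\tfrac23(q+q'),$$
which is at most two thirds of its expected cost. Paid responses therefore contribute at most $2T/3$ in total, and free responses contribute at most $T/n$.

Including the coupling error, the learner's value averaged over $\sigma$ is at most $2T/3+T/n+T^3/n\le2T/3+1$. Some fixed table thus gives regret at least $T/3-1$. ∎
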